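# Confounder Collapse and False Identification in Neural Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A method for causal inference should recognize when its inputs do not determine the answer. Neural causal models (NCMs) do so by fitting the data twice, once maximizing and once minimizing the query. Xia, Pan and Bareinboim observed that the maximum likelihood version of this test declares some non-identifiable queries identifiable, and they left the cause open. In this paper, we study what the likelihood objective actually decides. First, we show that estimating the likelihood from $m$ Monte Carlo draws penalizes any use of the latent confounders. If the data can be fitted without them and the weight $\lambda$ on the query is small relative to $1/m$, every global optimum discards them. Second, we give a complete, polynomial-time graphical criterion for when descent from the unconfounded fit can expose non-identifiability with $m$ of order $1/\lambda$. The hedge of the classical theory is replaced by a narrower structure, which we call a *fan*. Third, for a class of diagrams containing the reported failure, we show that the false answer is a local optimum for every $m$, and we find its radius up to constants. Finally, even with infinite data and global optimization, $m$ may have to be exponential in the length of the shortest confounding path.

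## 1 Introduction

Deciding whether a causal question can be answered comes before answering it. If a method wrongly reports that an observational study determines the effect of a drug, more data will only make the wrong number look more certain.

The symbolic literature makes this decision from the causal diagram. An interventional distribution is identifiable exactly when the diagram has no *hedge* for it (Shpitser & Pearl, 2006). The neural approach searches among models instead (Xia et al., 2021; 2022). Two NCMs are fitted to the data, one pushing the query up and the other pushing it down. The query is declared identifiable if the gap between them is small. Xia et al. (2022) prove soundness and completeness when this optimization is exact.

They also report an anomaly (their App. B.1). The implementation trained by maximum likelihood, the MLE-NCM, handles four standard non-identifiable diagrams. It fails on the *back-door + M* diagram

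$$Z\to X\to Y,\qquad Z\to Y,\qquad X\leftrightarrow Z\leftrightarrow Y .$$

There the gap closes during training, although the effect of $X$ on $Y$ is not identifiable. The authors suspect that the model prefers directed edges to bidirected ones, but they offer no theory.

Later work proves consistency for global optima under Wasserstein constraints (Tan et al., 2024) and proposes defining identifiability relative to a search procedure (Bynum et al., 2026). To our knowledge, nobody has asked which graphical criterion the training objective itself implements. Our contributions are the following.

1. We show that the Monte Carlo likelihood contains a quadratic penalty on confounding, which can make every global optimum unconfounded (Thm. 1).
2. We characterize the diagrams and queries for which descent can overcome this penalty with a budget of the smallest possible order (Thm. 2).
3. We show that no finite budget removes the false local optimum in diagrams such as back-door + M (Thm. 3), and that global optimization can need an exponential budget (Thm. 4). An unbiased loss avoids both problems (Corol. 2).

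Proofs are in Appendix A.

**Preliminaries.** Let $\mathcal G$ be an acyclic causal diagram over variables $\mathbf V$, each with a finite domain of at least two values. *Cliques* and *connected sets* refer to bidirected edges. A *sink* of a set $\mathbf S$ is a member with no child in $\mathbf S$. We write $|\cdot|$ for the Euclidean norm of an array.

Each maximal clique $\mathbf C$ has an independent latent $U_{\mathbf C}\sim\mathrm{Unif}(0,1)$. A *model* $\theta$ draws each $V$, using private noise, from a strictly positive measurable kernel $k_V(v\mid \mathbf{pa}_V,\mathbf u)$. This kernel reads only the latents of cliques containing $V$. The MLE-NCM is the case where the kernels are softmax networks. The distance between two models is the $L^2$ distance between their kernels. The observational distribution is

$$p=\mathbb E\,w(\cdot,\mathbf U),\qquad w(\mathbf v,\mathbf u)=\prod_V k_V(v_V\mid \mathbf{pa}_V(\mathbf v),\mathbf u).$$

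Our queries use the edge interventions of Shpitser & Tchetgen Tchetgen (2016).

**Definition 1 (Edge Query).** An intervention $\pi$ labels each directed edge $T\to V$ as either *natural* or *cut* to a value of $T$. Along a cut edge, $V$ receives that value. Write $\mathbf{pa}^\pi_V(\mathbf v)$ for the resulting inputs. For nonempty $\mathbf Y$, the query is $Q=\mathbb E\,q(\mathbf U)$, where

$$q(\mathbf u)=\sum_{\mathbf v:\,\mathbf v_{\mathbf Y}=\mathbf y}\ \prod_V k_V(v_V\mid \mathbf{pa}^\pi_V(\mathbf v),\mathbf u).$$

Let $\mathbf D$ consist of $\mathbf Y$ and all vertices with a natural directed path to $\mathbf Y$. ∎

Variables outside $\mathbf D$ sum out of $q$. We assume that no edge leaving $T\in\mathbf Y$ is cut to $y_T$, since making such an edge natural leaves $q$ unchanged. Edge queries include $P(\mathbf y_{\mathbf x})$, the term $P(y_x,x')$ in the effect of treatment on the treated, and the terms of natural direct effects.

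**Definition 2 (Monte Carlo Loss).** Let $P$ be a positive data distribution and let $0<\lambda\le1$. Let $\hat p$ and $\hat q$ be the averages of $w$ and $q$ over $m$ independent draws of $\mathbf U$. Put

$$J(\theta)=\mathbb E\,\mathrm{KL}(P\,\|\,\hat p),\qquad L^\pm(\theta)=J(\theta)+\lambda\,\mathbb E\,\phi^\pm(\hat q),$$

where $\phi^+(q)=-\log q$ and $\phi^-(q)=-\log(1-q)$. ∎

For interventional queries, $L^\pm$ is the expected loss of Xia et al. (2022, App. B.6) with infinite observational data, up to an additive constant.

We call $P$ *Markov* if it is positive and factorizes as $\prod_V k^0_V(v_V\mid\mathbf{pa}_V)$ along the directed edges. The *unconfounded fit* $\theta^0$ is then the model with kernels $k^0_V$, and $Q^0$ is its query value.

Positive constants $c,C$ may change from line to line. They may depend on $\mathcal G$, the domains, $P$ and the query, but never on $\lambda$, $m$ or $\theta$.

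## 2 Confounder Collapse in Likelihood Training

Consider the back-door + M diagram with uniform data on $\{\pm1\}^3$. Take fair signs $U_1,U_2$ from its two latents, and give $Z$, $X$ and $Y$ the conditional means

$$aU_1U_2,\qquad aU_1,\qquad aU_2z-a^3x .$$

For every small $a$, this model matches the data exactly and gives $P(Y_{X=1}=1)=(1-a^3)/2$. The exact likelihood is therefore indifferent to $a$.

The Monte Carlo likelihood is not. The variance of $\hat p$ gives $J=(\tfrac32a^2+O(|a|^3))/m$. Confounding thus costs order $a^2/m$ and earns order $\lambda |a|^3$. Near zero, the cost is larger for every $\lambda$ and $m$. We next show that this cost is always present.

**Definition 3 (Strength).** Let $\bar k_V=\mathbb E\,k_V$ and $\delta_V=k_V-\bar k_V$. The *strength* of a model is $\eta=\sum_V\mathbb E|\delta_V|^2$. The model is *collapsed* if $\eta=0$. ∎

**Lemma 1 (Hidden Penalty).** For each $B>0$ there is $c>0$ such that every model with $J\le B$ satisfies

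$$J\ \ge\ \mathrm{KL}(P\,\|\,p)+c\,\eta/m .\qquad ∎$$

For Markov data, the unconfounded fit is thus the *only* minimizer of $J$, however many models match the data. The penalty can also dominate the query term.

**Theorem 1 (Global Collapse).** Let $P$ be Markov and let $Q$ be any edge query. If $\lambda m\le c$, then $L^+$ and $L^-$ attain their minima. Every minimizer is collapsed and satisfies $|Q-Q^0|\le C\lambda$. ∎

In words, letting $\lambda\to0$ at fixed $m$ makes a perfect optimizer declare every query identifiable. A budget of order at least $1/\lambda$ is necessary. The next section determines when such a budget allows descent to leave the unconfounded answer.

## 3 Neural Identification by Descent

**Definition 4 (Descent Gap).** A *descent path* is a continuous curve of models along which the loss does not increase. For Markov $P$, let $\mathrm{Gap}(\lambda,m)$ be the supremum of $|Q(\theta^+)-Q(\theta^-)|$, where $\theta^\pm$ is the end of a descent path for $L^\pm$ starting at $\theta^0$. ∎

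Gradient flow in any smooth architecture traces a descent path. An upper bound on the gap therefore holds for all such architectures at once.

**Definition 5 (Fan, Coherence).** A set $\mathbf F$ is a *fan* if each of its sinks has a bidirected edge to every other member of $\mathbf F$. A set $\mathbf S$ is *coherent* if no edge inside $\mathbf S$ is cut and, for each $T\notin\mathbf S$, all edges from $T$ into $\mathbf S$ have the same label. ∎

**Theorem 2 (Fan Criterion).**

(a) Suppose every fan whose sinks lie in $\mathbf D$ is coherent. Then for every Markov $P$,
$$\mathrm{Gap}(\lambda,m)\le C\lambda\qquad\text{whenever } m\le c\,\lambda^{-4/3}.$$

(b) Suppose some fan whose sinks lie in $\mathbf D$ is incoherent. Assume that it has one sink, or that all variables have at least four values. Then for some Markov $P$,
$$\mathrm{Gap}(\lambda,m)\ge c\qquad\text{whenever } m\ge C/\lambda .$$
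This gap is achieved along models that match $P$ exactly. ∎

For $P(\mathbf y_{\mathbf x})$, one sink always suffices, so the criterion is complete for all domains. It asks for *a directed path from a treatment to some $W\in\mathbf D$ on which every earlier vertex has a bidirected edge to $W$*. Such a path is a special kind of hedge. If a diagram has hedges but none of this kind, descent with the budget in (a) misses all of them.

The criterion does not simply count confounders. In $X\to M\to Y$ with $X\leftrightarrow Y$ and $M\leftrightarrow Y$, deleting either bidirected edge makes the effect identifiable. The same holds in back-door + M. Yet the first diagram is an incoherent fan, and the second contains none with sinks in $\mathbf D$.

The criterion can be checked in polynomial time. Subsets of coherent sets are coherent, and the proof of (b) shows that fans with at most two sinks suffice. For each clique $\mathbf H\subseteq\mathbf D$ of size one or two, restrict $\mathcal G$ to $\mathbf H$ and its common bidirected neighbors. The ancestors of $\mathbf H$ in this subgraph form a fan that contains every fan with sink set $\mathbf H$. It is enough to test these sets.

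## 4 The Monte Carlo Budget

One might hope that a much larger $m$ removes the problem. We first consider diagrams in which an unconfounded fit is available for all positive data.

**Definition 6 (Shielded Diagram, Order).** $\mathcal G$ is *shielded* if every connected set $\mathbf S$ has a member $W$ such that all other vertices of $\mathbf S\cup\mathbf{Pa}(\mathbf S)$ are parents of $W$. This $W$ is the unique sink of $\mathbf S$. An *obstruction* is an incoherent connected set with its sink in $\mathbf D$. The *order* $\kappa$ is the least size of an obstruction, or $\infty$ if there is none. ∎

A diagram with a complete directed part is shielded. In a shielded diagram, every positive distribution that an NCM generates is Markov, and an incoherent fan with sinks in $\mathbf D$ exists exactly when $\kappa=2$. Back-door + M has $\kappa=3$.

**Theorem 3 (False Local Optima).** Let $\mathcal G$ be shielded with $3\le\kappa<\infty$, and let $P$ be Markov. Let $L$ be either loss, let $\theta^\lambda$ minimize $L$ among collapsed models, and put

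$$r=(1+\lambda m)^{-2/(\kappa-2)} .$$

(a) For all $\lambda$ and $m$, we have $|Q(\theta^\lambda)-Q^0|\le C\lambda$, and
$$L(\theta)\ge L(\theta^\lambda)+c\,\eta/m\qquad\text{whenever }\eta\le cr .$$
In particular, $\theta^\lambda$ is a local minimum among all models.

(b) For almost every Markov $P$, there are models that match $P$ and disagree on $Q$. Moreover, if $\lambda\le c$ and $\lambda m\ge C$, some model with $\eta\le Cr$ has smaller loss than $\theta^\lambda$. ∎

So for almost all data, both losses have local minima that give the wrong verdict as $\lambda\to0$. Increasing $m$ shrinks the region in which they are optimal, but never removes them.

The next result concerns global optimization. It needs neither shielding nor Markov data, and its constants are absolute.

**Theorem 4 (Forced Adjustment).** Let $Q=P(\mathbf y_x)$ for a single treatment $X\notin\mathbf Y$, and let $\mathbf N$ be the non-descendants of $X$. Suppose every bidirected path from $X$ to a proper descendant has at least $\ell\ge1$ interior vertices. Suppose also that $P(x\mid\mathbf n)\ge\beta$ for all $\mathbf n$. Then every model satisfies

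$$\Big|Q-\sum_{\mathbf n}P(\mathbf y\mid x,\mathbf n)P(\mathbf n)\Big|\ \le\ \frac8\beta\left(\sqrt J+\Big(\frac{\log 5m}{\ell}\Big)^{1/3}\right).\qquad ∎$$

In words, unless $m$ is exponential in $\ell$, a model that fits well reports nearly the back-door formula, whether or not that formula is valid.

**Corollary 1 (Exponential Budget).** Take binary variables $Z_1,\dots,Z_\ell,X,Y$ with all forward directed edges and the path $X\leftrightarrow Z_1\leftrightarrow\dots\leftrightarrow Z_\ell\leftrightarrow Y$. Let $P$ be uniform and $Q=P(Y_{X=1}=1)$. Two NCMs match $P$ and give $Q=1/4$ and $Q=3/4$. Yet every model with $L^\pm(\theta)\le L^\pm(\theta^0)$ satisfies

$$|Q-\tfrac12|\le16\big(\sqrt\lambda+(\log(5m)/\ell)^{1/3}\big).\qquad ∎$$

These failures come from taking the logarithm of an average. Let $\hat p'$ be an independent copy of $\hat p$, and consider instead

$$\tilde L^\pm=\mathbb E\langle\hat p-P,\ \hat p'-P\rangle\mp\lambda\,\mathbb E\,\hat q .$$

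**Corollary 2 (Unbiased Loss).** Let $m\ge1$. If $\theta^\pm$ is within $\lambda\epsilon$ of the infimum of $\tilde L^\pm$, then $[Q(\theta^-)-\epsilon,\ Q(\theta^+)+\epsilon]$ contains the query value of every model matching $P$. If $\mathcal G$ is shielded with $\kappa<\infty$, then for almost every Markov $P$ the descent gap of $\tilde L^\pm$ is at least $c$, for all $\lambda$ and $m$. ∎

## 5 Comparison with the Reported Experiments

Xia et al. (2022, App. B.1) test the MLE-NCM on five diagrams in which the average treatment effect is not identifiable.

| Diagram | Incoherent fan with sinks in $\mathbf D$ | Shielded | Bias toward false identification reported |
|---|---|---|---|
| Bow, extended bow | yes | yes | no |
| Instrumental variable | yes | no | no |
| Bad M | no | no | no |
| Back-door + M | no | yes | **yes** |

The one failure occurs in the one diagram covered by Thm. 3. Bad M differs from it only by lacking $Z\to Y$. An unconfounded fit then requires $Y\perp Z\mid X$, which typical data violate.

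The reported schedule lowers $\lambda m$ from $10^4$ to $10$. This enlarges $r$ as training proceeds, which is consistent with the closing gaps. The comparison is qualitative. We ran no new experiments, and we do not claim to account for the errors reported on counterfactual queries.

## 6 Conclusions

Likelihood training of NCMs has its own identification theory. The Monte Carlo loss penalizes confounding (Thm. 1). With a budget of order $1/\lambda$, fans determine when descent can overcome the penalty (Thm. 2). Longer confounding paths produce false local optima for every budget (Thm. 3) and can force an exponential budget at the global optimum (Thm. 4). A small gap from an MLE-NCM should therefore not be taken, on its own, as evidence of identifiability.

## A Proofs

We write $L,\phi$ for either sign. Both choices of $\phi$ are convex and nonnegative, with $|\phi'|\ge1$. Let $d=|p-P|$. Let $\bar\theta$ be the collapsed model with kernels $\bar k_V$, with distribution $\bar p$ and query value $\bar Q$.

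### A.1 Proof of Lemma 1 and Theorem 1

For positive distributions $p_1,p_2$, a value $v$ and a parent configuration $a$,

$$p_2(a)\big[p_1(v\mid a)-p_2(v\mid a)\big]=p_1(v\mid a)\big[p_2(a)-p_1(a)\big]+p_1(v,a)-p_2(v,a).\tag{1}$$

If $p_2\ge c$, the conditionals therefore differ by at most $C|p_1-p_2|$.

*Proof of Lemma 1.* Jensen's inequality gives $\mathrm{KL}(P\|p)\le J\le B$, so $p\ge c$ pointwise. The second derivative of $-\log$ is at least $1$ on $(0,1]$. Hence

$$J-\mathrm{KL}(P\|p)\ge\frac1{2m}\sum_{\mathbf v}P(\mathbf v)\operatorname{Var}w(\mathbf v,\mathbf U)\ge\frac cm\,\mathbb E|w-p|^2 .$$

Apply (1) with $p_1=w(\cdot,\mathbf u)$ and $p_2=p$. Each $k_V$ is within $C|w-p|$ of a nonrandom array, so $\eta\le C\,\mathbb E|w-p|^2$. □

**Lemma 2.** For $|\mathbf S|\ge2$, let $M_{\mathbf S}=\mathbb E\bigotimes_{V\in\mathbf S}\delta_V$. Then $|M_{\mathbf S}|\le C\eta$, and $|M_{\mathbf S}|\le C\eta^{3/2}$ if $\mathbf S$ is not a clique. Any subset $\mathbf S$ of an induced bidirected path satisfies $\mathbb E\prod_{V\in\mathbf S}|\delta_V|\le\eta^{|\mathbf S|/2}$.

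*Proof.* The $\delta_V$ are bounded, so Cauchy–Schwarz on two factors gives the first bound.

Pairwise nonadjacent vertices read disjoint latents, so their $\delta_V$ are mutually independent. Let $A,B\in\mathbf S$ be nonadjacent. If $\mathbf S=\{A,B\}$, then $M_{\mathbf S}=0$. Otherwise apply Cauchy–Schwarz to $|\delta_A||\delta_B|$ and a third factor.

On an induced path, apply Cauchy–Schwarz to the products over odd and even positions. □

Expanding the products of kernels and using (1), we obtain

$$|p-\bar p|+|Q-\bar Q|\le C\eta,\qquad |\bar k-k^0|+|Q-Q^0|\le C(d+\eta).\tag{2}$$

*Proof of Theorem 1.* Suppose $L(\theta)\le L(\theta^0)=\lambda\phi(Q^0)$. Then $J\le\phi(Q^0)$, so Lemma 1 applies. Convexity gives $\mathbb E\phi(\hat q)\ge\phi(Q)\ge\phi(Q^0)-C|Q-Q^0|$. With Pinsker's inequality,

$$d^2+\eta/m\le C\lambda\,|Q-Q^0| .\tag{3}$$

If $\lambda m$ is small, (2) and (3) give $d^2+\eta/(2m)\le C\lambda d$. Thus $d\le C\lambda$ and $\eta\le C\lambda^2m\le C\lambda$. It follows that $p,\bar p$ are within $C\lambda$ of $P$, and $Q,\bar Q$ are within $C\lambda$ of $Q^0$.

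In this region the gradient of $\mathrm{KL}(P\|\cdot)$ along the simplex is $O(\lambda)$. Lemma 1 and (2) yield

$$L(\theta)-L(\bar\theta)\ge c\eta/m-C\lambda\eta .$$

For small $\lambda m$, this is positive unless $\eta=0$. Among collapsed models, $L$ is continuous and tends to infinity as any kernel entry tends to zero. Its minimum is therefore attained. □

### A.2 Proof of Theorem 2(a)

For each nonempty clique $\mathbf S$, consider an array $M_{\mathbf S}$ indexed by one value and one parent configuration for each member. Assume that it sums to zero in each value index. Define

$$f_{\mathbf S}(\mathbf v)=\frac{M_{\mathbf S}\big((v_V,\mathbf{pa}_V(\mathbf v))_{V\in\mathbf S}\big)}{\prod_{V\in\mathbf S}k^0_V(v_V\mid\mathbf{pa}_V(\mathbf v))},$$

and define $f^\pi_{\mathbf S}$ in the same way using $\mathbf{pa}^\pi_V$.

**Lemma 3.** Under the hypothesis of (a), $\sum_{\mathbf S}f_{\mathbf S}\equiv0$ implies $\sum_{\mathbf S\subseteq\mathbf D}f^\pi_{\mathbf S}\equiv0$.

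*Proof.* Call a family of cliques *balanced* if its functions $f_{\mathbf S}$ sum to zero. Let $W$ be a sink of the union of a balanced family, and average over $v_W$ with weights $k_W^0(\cdot\mid\mathbf{pa}_W)$. Since $W$ is not a parent of any vertex in the union, this fixes $f_{\mathbf S}$ when $W\notin\mathbf S$ and annihilates it when $W\in\mathbf S$. So the members containing $W$ form a balanced family, and so do the others.

Split repeatedly in this way. The cliques are eventually partitioned into balanced families in which every sink of the union belongs to every member. The union $\mathbf F$ of such a family is a fan, since each of its vertices shares a clique with each sink.

If some sink of $\mathbf F$ is outside $\mathbf D$, no member of the family is contained in $\mathbf D$.

Otherwise $\mathbf F$ is coherent. Each of its vertices then has a natural path to a sink, so $\mathbf F\subseteq\mathbf D$. Given $\mathbf v$, form $\mathbf v'$ as follows: for each $T\notin\mathbf F$ with a cut edge into $\mathbf F$, replace $v_T$ by that edge's label. Coherence gives $f^\pi_{\mathbf S}(\mathbf v)=f_{\mathbf S}(\mathbf v')$ for every member, so the family contributes zero. □

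*Proof of (a).* Define linear maps on the finite-dimensional space of these arrays by

$$\mathcal AM=P\sum_{\mathbf S}f_{\mathbf S},\qquad \mathcal BM=\sum_{\mathbf v_{\mathbf D}:\,\mathbf v_{\mathbf Y}=\mathbf y}\ \prod_{V\in\mathbf D}k^0_V(v_V\mid\mathbf{pa}^\pi_V)\sum_{\mathbf S\subseteq\mathbf D}f^\pi_{\mathbf S}.$$

Lemma 3 gives $\ker\mathcal A\subseteq\ker\mathcal B$, so $|\mathcal BM|\le C|\mathcal AM|$.

Given a model, take $M_{\{V\}}=\bar k_V-k^0_V$, and take the other $M_{\mathbf S}$ from Lemma 2. Expand each kernel as $k^0_V+M_{\{V\}}+\delta_V$. Then $p-P=\mathcal AM$ and $Q-Q^0=\mathcal BM$ up to errors of order

$$|\bar k-k^0|^2+|\bar k-k^0|\,\eta+\eta^{3/2}.$$

Since $d$ and $\eta$ are bounded, (2) now gives

$$|Q-Q^0|\le C(d+\eta^{3/2}).\tag{4}$$

Along a descent path from $\theta^0$, the quantity $z=d^2+\eta/m$ is continuous and starts at zero. By (3) and (4), for a fixed constant $C_1$,

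$$z\le C_1\lambda\big(\sqrt z+(mz)^{3/2}\big).$$

At $z=4C_1^2\lambda^2$, this inequality fails if $m^{3/2}\lambda^2$ is small, which is the assumption $m\le c\lambda^{-4/3}$. So $z$ stays below that value. Then (4) gives $|Q-Q^0|\le C(\lambda+m^{3/2}\lambda^3)\le C\lambda$. □

### A.3 Proof of Theorem 2(b)

**Step 1: two forests.** Take an incoherent fan with sinks in $\mathbf D$.

*Case I: it contains a cut edge.* Extend this edge to a directed path inside the fan ending at a sink. Let $T\to V$ be the last cut edge on the path, and let $\mathbf K$ be the part from $V$ onward.

*Case II: it contains no cut edge.* Some $T$ outside the fan has edges to members $V,V'$ with different labels, and we may assume $T\to V$ is cut. Assign each non-sink one child in the fan. Follow these choices from $V$ and $V'$ to sinks, and let $\mathbf K$ be the union of the two paths.

In both cases $\mathbf K$ is a forest of natural edges and $T\notin\mathbf K$. Let $\mathbf H$ be its one or two endpoints. Then $\mathbf K$, together with $T$ in Case I, is an incoherent fan with sink set $\mathbf H$. For interventional queries, only Case I occurs.

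Next assign each vertex of $\mathbf D\setminus\mathbf Y$ one natural edge to a child in $\mathbf D$. Follow these edges from each member of $\mathbf H$ until $\mathbf Y$ is reached. Call the resulting forest $\mathbf R$.

**Step 2: the data.** Give each variable in $\{T\}\cup(\mathbf K\setminus\mathbf H)$ a *sign* $\sigma$, a map from its domain onto $\{\pm1\}$. Give each variable in $\mathbf R$ a sign $\sigma'$. If $|\mathbf H|=1$, these two sets of variables are disjoint by acyclicity. Otherwise, four values allow the pair $(\sigma,\sigma')$ to be onto.

Choose the sign of $T$ to be $+1$ at the label of $T\to V$. Make it $-1$ at the label of $T\to V'$ if that edge is present and cut. Failing that, make it $-1$ at $y_T$ if $T\in\mathbf Y$.

Let $t$ be the sign of the input that $V$ receives from $T$. In Case II, let $t'$ be the sign of the input that $V'$ receives from $T$. In Case I, let $t'=\sigma(v_T)$.

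For $A\in\mathbf K$, put $\gamma_A=4^{-i}$, where $i$ is the number of forest edges from $A$ to $\mathbf H$. Define

$$\mu_A=\frac14\sum_{B\to A\text{ in }\mathbf K}\sigma(v_B)+\frac{\tau}{\gamma_A}\big(\mathbb 1[A=V]\,t-\mathbb 1[A=V']\,t'\big).$$

The $V'$ term is absent in Case I. Fix $\tau>0$ so small that $|\mu_A|\le3/4$. For $A\in\mathbf R$, put

$$n_A=\sigma'(v_A)\prod_{B\to A\text{ in }\mathbf R}\sigma'(v_B).$$

The kernels $k^0$ draw the signs of each variable independently given its parents:

- $\sigma(v_T)$ is fair.
- $\sigma(v_A)$ has mean $\mu_A$ for $A\in\mathbf K\setminus\mathbf H$.
- $n_A$ has mean $0$ for $A\in\mathbf H$, and mean $1/2$ for $A\in\mathbf R\setminus\mathbf H$.

Each variable is then uniform among the values with the drawn signs, or uniform on its domain if it has no sign. This defines a Markov $P$.

Put $\xi_A=\sigma(v_A)-\mu_A$ for $A\in\mathbf K\setminus\mathbf H$. In Case I, also put $\xi_T=\sigma(v_T)$ and $\gamma_T=\tau$. Summing $\gamma_A\mu_A$ over $\mathbf K$ gives the telescoping identity

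$$\Delta:=\sum_{W\in\mathbf H}\mu_W-\sum_A\gamma_A\xi_A=\tau(t-t').\tag{5}$$

It holds both observationally and under $\pi$, because the forest edges are natural.

**Step 3: a curve of exact fits.** Call a function of $(v_A,\mathbf{pa}_A)$ a *score* if its mean under $k^0_A$ is zero for each parent configuration. The $\xi_A$ are scores, as are $n_W$ and $n_W\mu_W$ for $W\in\mathbf H$. We can therefore write

$$\epsilon\,\Delta\prod_{W\in\mathbf H}n_W=\sum_{j=1}^{h}\prod_{A\in\mathbf S_j}s_{j,A},$$

where the $s_{j,A}$ are scores and each $\mathbf S_j$ is $\mathbf H$ or $\mathbf H$ plus one vertex of the fan. Each $\mathbf S_j$ is a clique by the fan property. For small $\epsilon>0$, we may take $|s_{j,A}|\le1/(2h)$.

Independently for each $j$, draw $I_j\sim\mathrm{Bernoulli}(\alpha)$ and signs $(\varepsilon_{j,A})_{A\in\mathbf S_j}$ that are uniform subject to having product $1$. Generate them from the latent of a maximal clique containing $\mathbf S_j$. This amounts to cutting each latent's range into finitely many intervals whose lengths are continuous in $\alpha$. Set

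$$k_A=k^0_A\Big(1+\sum_{j:\,A\in\mathbf S_j}I_j\,\varepsilon_{j,A}\,s_{j,A}\Big).$$

This is a continuous curve $\theta_\alpha$, $\alpha\in[0,1]$, starting at $\theta^0$, with kernels bounded below.

Expand the product of these kernels. A term has nonzero expectation only if each index $j$ is used by all of $\mathbf S_j$ or by none of it. Every $\mathbf S_j$ contains $\mathbf H$, so at most one index is used. In either regime, the joint distribution is thus that of $\theta^0$ multiplied by

$$1+\alpha\epsilon\tau\,(t-t')\prod_{W\in\mathbf H}n_W .$$

Observationally $t=t'$, so $p=P$. Under $\pi$ we obtain $Q=Q^0+g\alpha$. The two kinds of signs are independent in $\theta^0$, so $g$ is a positive multiple of

$$\mathbb E\big[(t-t')\,\mathbb 1(\text{the signs }\sigma\text{ match }\mathbf y)\big]\cdot\mathbb E\Big[\prod_{W\in\mathbf H}n_W\,\mathbb 1(\text{the signs }\sigma'\text{ match }\mathbf y)\Big].$$

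The first factor is positive, because $t=1$ and the event $t'=-1$ is compatible with matching $\mathbf y$.

For the second factor, the members of $\mathbf Y$ in $\mathbf R$ are exactly the endpoints of its trees. The sign of an endpoint is the product of the independent $n_A$ over its tree. Each tree meets $\mathbf H$, so it contributes $\pm2^{-1-i}$, where $i$ counts its vertices outside $\mathbf H$. Hence $g\ne0$.

**Step 4: the curve descends.** Let $Z$ take finitely many fixed values, with probabilities $\nu_\alpha$ polynomial in $\alpha$ and mean $\mu$. Let $\psi$ be smooth on their convex hull. Let $\bar Z$ be the average of $m$ independent copies, and put $Z^*=(\mu+Z_2+\dots+Z_m)/m$. Then, uniformly in $\alpha$,

$$\frac{d}{d\alpha}\mathbb E\psi(\bar Z)=m\sum_z\dot\nu_\alpha(z)\,\mathbb E\,\psi\Big(Z^*+\frac{z-\mu}m\Big)=\dot\mu\,\mathbb E\psi'(Z^*)+O(1/m)=\dot\mu\,\psi'(\mu)+O(1/m).$$

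The second equality uses Taylor's theorem and $\sum_z\dot\nu_\alpha(z)=0$. The third uses $\mathbb EZ^*=\mu$ and $\operatorname{Var}Z^*=O(1/m)$.

Apply this to each $w(\mathbf v,\mathbf U)$ and to $q(\mathbf U)$. For the loss whose sign is that of $g$, we get $dL/d\alpha\le-\lambda|g|+C/m$. This is negative when $\lambda m$ is large. Leaving the other model at $\theta^0$ gives $\mathrm{Gap}\ge|g|$. □

### A.4 Proof of Theorem 3

Let $\mathcal G$ be shielded, and let $\mathbf S$ be connected with sink $W$. Suppose every pair $\{A,W\}\subseteq\mathbf S$ is coherent. Then each $A\to W$ is natural, and each $T\to A$ has the label of $T\to W$. So $\mathbf S$ is coherent.

An obstruction therefore contains an incoherent pair $\{A,W\}$. A shortest bidirected path from $A$ to $W$ within it is an induced path and is again an obstruction. If the obstruction is a fan, this path has two vertices.

For positive $p$, define

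$$\Phi(p)=\sum_{\mathbf v_{\mathbf D}:\,\mathbf v_{\mathbf Y}=\mathbf y}\ \prod_{W\in\mathbf D}p(v_W\mid\mathbf{pa}^\pi_W(\mathbf v)).$$

**Lemma 4.** In a shielded diagram, every model's $p$ is Markov. If $p\ge c$ and $\kappa<\infty$, then $|Q-\Phi(p)|\le C\eta^{\kappa/2}$.

*Proof.* Suppose $\delta_V=0$ outside a set $\mathbf A$, and fix a topological order. For $W\in\mathbf A$, let $\mathbf S_W$ be its connected component among the members of $\mathbf A$ up to $W$. Otherwise let $\mathbf S_W=\{W\}$. Distinct components read disjoint latents, so

$$p(v_W\mid\mathbf v_{<W})=\frac{\mathbb E\prod_{V\in\mathbf S_W}k_V}{\mathbb E\prod_{V\in\mathbf S_W\setminus\{W\}}k_V}.\tag{6}$$

By shielding, this depends only on $(v_W,\mathbf{pa}_W)$. Thus $p$ is Markov. This argument also covers deterministic kernels with positive $p$.

Suppose $\mathbf A$ contains no obstruction. For $W\in\mathbf D$, the set $\mathbf S_W$ is then coherent and contained in $\mathbf D$. Computing (6) for the distribution of $\mathbf D$ under $\pi$ gives the same ratio with intervened inputs. By coherence, this ratio is $p(v_W\mid\mathbf{pa}^\pi_W)$. So $Q=\Phi(p)$ in this case.

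In general we may assume $\eta$ is small, since $|Q-\Phi(p)|\le1$. For $s\in[0,1]^{\mathbf V}$, let $b(s)$ be the value of $Q-\Phi(p)$ for the kernels $\bar k_V+s_V\delta_V$. By (2), the distributions of these models are uniformly bounded below. Möbius inversion gives

$$b(\mathbf 1)=\sum_{\mathbf A}b_{\mathbf A},\qquad b_{\mathbf A}=\sum_{\mathbf A'\subseteq\mathbf A}(-1)^{|\mathbf A\setminus\mathbf A'|}\,b(\mathbf 1_{\mathbf A'}).$$

If $\mathbf A$ contains no obstruction, then $b_{\mathbf A}=0$. Otherwise it contains an induced path $\mathbf B$ with at least $\kappa$ vertices. Then $|b_{\mathbf A}|\le C\sup|\partial_{\mathbf B}b|$, where $\partial_{\mathbf B}$ differentiates once in each coordinate of $\mathbf B$.

For nonempty $\mathbf S\subseteq\mathbf B$, Lemma 2 gives $|\partial_{\mathbf S}p|+|\partial_{\mathbf S}Q|\le C\eta^{|\mathbf S|/2}$. The chain rule expresses $\partial_{\mathbf B}\Phi(p)$ as a sum, over partitions of $\mathbf B$, of products of these derivatives with bounded coefficients. Hence $|\partial_{\mathbf B}b|\le C\eta^{|\mathbf B|/2}\le C\eta^{\kappa/2}$. □

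**Lemma 5.** Let $\mathcal G$ be shielded with $\kappa<\infty$. There is a nonzero rational function $\Gamma$ of the collapsed kernels $k$, finite on positive kernels, with the following property. For either sign, there is a continuous curve of models starting at $k$, defined for small $a\ge0$, along which

$$p\text{ is constant},\qquad \eta=O(a^2),\qquad Q=Q(k)\pm a^\kappa\,\Gamma(k).$$

The range of $a$ and the implied constant are locally uniform in $k$.

*Proof.* A smallest obstruction $\mathbf B$ is a bidirected path from some $A$ to its sink $W$. By minimality, $\{A,W\}$ is its only incoherent pair containing $W$.

Draw an independent fair sign for each edge of the path from a latent shared by its ends. Let $\varepsilon_V$ be the product of the signs at $V$. A product of distinct $\varepsilon_V$ has mean zero unless it is empty or runs over all of $\mathbf B$, in which case it equals $1$.

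Fix arrays $e_V(v\mid\mathbf{pa}_V)$ that sum to zero in $v$, and put $s_V=e_V/k_V$. Let $\rho=\prod_{V\in\mathbf B\setminus\{W\}}s_V$, each factor evaluated at its own variable's value and inputs. Let $\rho'$ be the same product evaluated on the inputs of $W$, which is possible by shielding. Use the kernels

$$k_V(1+a\varepsilon_Vs_V)\quad(V\in\mathbf B\setminus\{W\}),\qquad k_W\big(1\pm a\varepsilon_Ws_W\mp a^\kappa s_W\rho'\big).$$

In either regime, the joint distribution is multiplied by $1\pm a^\kappa s_W(\rho-\rho')$. Observationally $\rho=\rho'$. The claims thus hold with

$$\Gamma(k)=\mathbb E\big[\mathbb 1(\mathbf Y=\mathbf y)\,s_W(\rho-\rho')\big],$$

where the expectation is under $k$ and $\pi$. It remains to find one choice of $k$ and the $e_V$ with $\Gamma\neq0$.

Give every variable a sign $\sigma$, and let its value be uniform given its sign. Fix a natural path from $W$ that ends at its first member of $\mathbf Y$. Each sign after $W$ on this path has conditional mean half the preceding sign. All other signs are independent and fair.

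Take $s_V=\sigma(v_V)$ for $V\ne W$. If $A\to W$ is natural, some $T$ has differently labeled edges to $A$ and $W$. In that case, multiply $s_A$ by the sign of its input from $T$. Finally take $s_W=\sigma(v_W)\rho'$, so that

$$s_W(\rho-\rho')=\sigma(v_W)(\rho\rho'-1).$$

If $A\to W$ is cut, then $\rho\rho'$ is the product of the signs of $v_A$ and of that edge's label. Otherwise it is the product of the signs of the two inputs from $T$. Choose the sign of $A$, respectively $T$, by the rule in Step 2 of A.3. Then $\rho\rho'=-1$ has positive probability jointly with the outcomes off the natural path matching $\mathbf y$.

These events are independent of the variables on that path, and $\sigma(v_W)$ has nonzero correlation with the sign of its endpoint. Since $\rho\rho'-1\le0$, we conclude that $\Gamma\ne0$. □

*Proof of Theorem 3.* (a) For $\theta^\lambda$, inequalities (2) and (3) give $d^2\le C\lambda d$. Its kernels and query value are therefore within $C\lambda$ of those of $\theta^0$.

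If $J(\theta)>1+\phi(Q^0)$, then $L(\theta)\ge L(\theta^\lambda)+1$, and the claim holds. Otherwise $p\ge c$, and $\Phi(p)$ is bounded away from $0$ and $1$. Convexity and Lemmas 1 and 4 give

$$L(\theta)\ge\big[\mathrm{KL}(P\|p)+\lambda\phi(\Phi(p))\big]+c\eta/m-C\lambda\eta^{\kappa/2}.$$

The bracket is the loss of the collapsed model with distribution $p$, so it is at least $L(\theta^\lambda)$. When $\eta/r$ is small, the subtracted term is at most half of $c\eta/m$.

(b) A nonzero rational function vanishes only on a null set, so $\Gamma(k^0)\ne0$ for almost every choice of $k^0$. Lemma 5 at $k^0$ gives the first claim.

For small $\lambda$, continuity gives $|\Gamma|\ge c$ at the kernels of $\theta^\lambda$. Apply Lemma 5 there, with the sign that lowers $\phi(Q)$. The kernels stay bounded below, and $w$ and $q$ have variance $O(a^2)$. The change in loss is therefore at most $Ca^2/m-c\lambda a^\kappa$.

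This is negative at $a^{\kappa-2}=C'/(\lambda m)$ for a large constant $C'$. That value of $a$ is admissible when $\lambda m$ is large, and it gives $\eta\le Cr$. □

### A.5 Proof of Theorem 4 and Corollaries 1 and 2

*Proof of Theorem 4.* Put $\epsilon=\mathbb E\,\mathrm{TV}(\hat p,P)$ and $\rho=(\log(5m)/\ell)^{1/3}$. Convexity and Pinsker's inequality give $\mathrm{TV}(p,P)\le\epsilon\le\sqrt{J/2}$. Let $\mu$ be the model's distribution of $(\mathbf U,\mathbf N)$, and let $w(\mathbf n,\mathbf u)$ be the marginal of $w$.

**Step 1: likelihood ratios are rarely large.** Let $E$ be the event $w(\mathbf N,\mathbf U)\le2mP(\mathbf N)$. If one of the $m$ draws violates this bound at $\mathbf n$, then $\hat p(\mathbf n)>2P(\mathbf n)$. By symmetry of the draws,

$$\mu(E^c)\le\mathbb E\sum_{\mathbf n}\hat p(\mathbf n)\,\mathbb 1[\hat p(\mathbf n)>2P(\mathbf n)]\le2\epsilon .$$

**Step 2: one layer barely uses its latents.** Order $\mathbf N$ topologically. Put $g_i=P(\cdot\mid\mathbf n_{<i})$ and $h_i=-\log\sum_v\sqrt{k_i(v)g_i(v)}\ge0$. Each $h_i$ is a function of $(\mathbf u,\mathbf n_{<i})$. Successive conditioning shows that

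$$R=\sqrt{P(\mathbf N)/w(\mathbf N,\mathbf U)}\ \exp\Big(\sum_ih_i\Big)$$

has mean $1$ under $\mu$. Since $\log R\le R/e$,

$$\mathbb E_\mu\Big[\mathbb 1_E\sum_ih_i\Big]\le\tfrac12\log2m+1/e\le\tfrac12\log5m .$$

For $1\le j\le\ell$, let *layer $j$* be the vertices at bidirected distance $j$ from $X$. These layers are disjoint subsets of $\mathbf N$. Let $H_j$ be the sum of the $h_i$ in layer $j$. Some $j$ has $\mathbb E_\mu[\mathbb 1_EH_j]\le\rho^3/2$, and Markov's inequality gives

$$\mu(H_j>\rho^2/2)\le2\epsilon+\rho .$$

**Step 3: disconnect that layer.** Define $\mu'$ by replacing $k_i$ with $g_i$ throughout layer $j$. Define $\tilde\mu$ by making these replacements only while the layer's running sum of $h_i$, including the current term, is at most $\rho^2/2$.

Let $\tilde H\le\rho^2/2$ be the sum of the $h_i$ at the replaced vertices. As in Step 2, $\sqrt{d\tilde\mu/d\mu}\,e^{\tilde H}$ has mean $1$ under $\mu$. The Hellinger affinity of $\mu$ and $\tilde\mu$ is thus at least $e^{-\rho^2/2}$, so $\mathrm{TV}(\mu,\tilde\mu)\le\sqrt{1-e^{-\rho^2}}\le\rho$.

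The densities of $\tilde\mu$ and $\mu'$ agree on $\{H_j\le\rho^2/2\}$. Therefore

$$\mathrm{TV}(\mu,\mu')\le\mu(H_j>\rho^2/2)+\mathrm{TV}(\mu,\tilde\mu)\le\epsilon',\qquad\epsilon':=2\epsilon+2\rho .$$

Extend $\mu'$ using the original kernels of $X$ and its descendants. The resulting distribution and query value satisfy $\mathrm{TV}(p',P)\le\epsilon+\epsilon'$ and $|Q'-Q|\le\epsilon'$.

**Step 4: adjustment is now valid.** Vertices at distance below $j$ and above $j$ (including infinite distance) read disjoint groups of latents. Layer $j$ now reads none. The two groups are therefore independent given $\mathbf N$ under $\mu'$. The treatment reads the first group, and its proper descendants read the second. Hence

$$Q'=\sum_{\mathbf n}p'(\mathbf n)f(\mathbf n),\qquad f(\mathbf n)=p'(\mathbf y\mid x,\mathbf n).$$

Consider the function

$$\mathbb 1[X=x]\,\big(\mathbb 1[\mathbf Y=\mathbf y]-f(\mathbf N)\big)\big/P(x\mid\mathbf N).$$

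It is bounded by $1/\beta$ and has mean zero under $p'$. Its mean under $P$ is the adjustment formula minus $\sum_{\mathbf n}P(\mathbf n)f(\mathbf n)$. So $Q'$ is within $(1+2/\beta)\,\mathrm{TV}(p',P)$ of that formula.

The total error is at most $(3\epsilon+4\epsilon')/\beta=(11\epsilon+8\rho)/\beta$. Since $11/\sqrt2<8$, the theorem follows. □

*Proof of Corollary 1.* Code the variables by $\pm1$, and place fair signs $U_0,\dots,U_\ell$ on the bidirected path. Set $X=U_0$ and $Z_i=U_{i-1}U_i$, so that $(X,\mathbf Z)$ is uniform. The mechanism of $Y$ recovers $U_0=U_\ell\prod_iZ_i$. Let it output an independent fair sign when its input $x$ equals $U_0$, and a fixed sign otherwise. Both choices of that sign match $P$, and they give $Q=1/4$ and $Q=3/4$.

If $L(\theta)\le L(\theta^0)$, then $J\le\lambda\log2$. Apply Thm. 4 with $\beta=1/2$. □

*Proof of Corollary 2.* Independence gives $\tilde L^\pm=|p-P|^2\mp\lambda Q$. For any model $\theta$ matching $P$,

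$$-\lambda Q(\theta^+)\le\tilde L^+(\theta^+)\le-\lambda Q(\theta)+\lambda\epsilon ,$$

and the bound for $\theta^-$ is symmetric. If $\Gamma(k^0)\ne0$, the two curves of Lemma 5 are descent paths for the two losses, for all $\lambda$ and $m$. □

## B Connection to Related Works

**Xia et al. (2021; 2022).** These papers supply the model, the loss and the observation that prompted this work. The suggestion that the MLE-NCM favors directed edges is theirs. Lemma 1 shows that its objective has this preference. Their completeness theorem concerns exact constrained optimization and is not contradicted.

**Chiou & Walker (2007).** This is the closest earlier finding that we know. They show by example that too few simulation draws can make unidentified mixed logit parameters appear identified. Our setting differs in three ways:

1. The model is nonparametric.
2. The effect survives averaging over the draws.
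3. Its occurrence is characterized by the diagram.

**Simulation bias and posterior collapse.** The $1/m$ bias of a simulated log-likelihood is classical (Gouriéroux & Monfort, 1996). It is also known for importance weighted bounds (Burda et al., 2016; Domke & Sheldon, 2018). Lemma 1 is a nonasymptotic form of that bias. Models that ignore their latents are studied as posterior collapse (e.g., Wang et al., 2021).

**Borrowed ideas.** That M-bias is of higher order in weak associations is known in linear models (Ding & Miratrix, 2015). The expansion in A.2 is in the spirit of Evans (2018), who perturbs around independence to study marginal models. Coherence adapts the recanting district condition of Shpitser (2013). Equation (6) is the factorization of Tian & Pearl (2002), and the parity constructions follow Shpitser & Pearl (2006). The stopping argument in A.5 follows Kabanov et al. (1986).

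## C Frequently Asked Questions

**Q1. Would a larger network help?**

**Answer.** No. The negative results hold over all positive measurable kernels. The constructions use kernels that are piecewise constant in the latents, which networks with step activations can represent.

**Q2. Does Thm. 2(a) need exactly Markov, purely observational data?**

**Answer.** No. If the data are within $\lambda$ of $P$, the right side of (3) gains a term $C\lambda^2$, and the same argument works with a larger threshold for $z$. Experimental distributions generated by $\theta^0$ add nonnegative loss terms that vanish at $\theta^0$, so (3) still holds.

**Q3. What is not proved?**

**Answer.** The results concern the expected loss at fixed $\lambda$. A noisy optimizer may cross a barrier, and Thm. 2(b) does not say that a particular optimizer finds the descending curve. The fan criterion does not cover data far from Markov or queries that evaluate one mechanism in two worlds. Its converse for two-sink fans is proved only with at least four values per variable.
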